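# Neighbor Matching in Θ(log n) Rounds: Peer-to-peer Clustered Federated Learning with Any Number of Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In peer-to-peer (P2P) clustered federated learning, each of $n$ clients must find the peers that share its distribution and train with them. Li et al. bound the error of their algorithm PANM assuming condition number one, a similarity metric that never errs, and neighbor lists that are pure after one round. With $r$ clusters, however, their search needs $\Omega(r)$ downloads per client. We give a protocol, HANM, that finishes matching in $O(\log n)$ rounds for every $r$, with one download per client per round. It knows neither $r$ nor the cluster sizes. Let $\sigma$ be the statistical error of a single client and $\kappa$ the condition number. Suppose that the clustered optima are $C\sigma\sqrt{\log n}$ apart and each client has at least $C\log n$ samples. Then a client in a cluster of size $a$ reaches error $O(\sigma/\sqrt a)$ in $O(\log n+\sqrt\kappa\log a)$ rounds, and the leading constant can be made arbitrarily close to one. We prove matching lower bounds on the error, on the separation and, for bounded $\kappa$, on the number of rounds.

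## 1 Introduction

Edge devices are numerous, but each holds little data. Federated learning (FL) lets them train together while the data stay in place. When the devices fall into groups with different distributions, clustered FL learns one model per group [2]. The number of groups can grow with the population, so a scalable method must cope with many clusters as well as many clients.

Li et al. [1] removed the server from clustered FL. In their algorithm PANM, a client samples $l$ peers per round and retains the $k$ most similar ones. Their main result [1, Theorem 3] has the form
$$\|\mathbf w_i^T-\mathbf w_j^*\|\le 2^{-(T-1)}E_1+\frac{2v}{\sqrt{dk}}. \tag{1}$$
Here $d$ is the local sample size, $v^2$ bounds the gradient variance, and $E_1$ grows with the initial error and the largest distance between optima. The theorem assumes condition number one and that every true neighbor is more similar than every false one. Its proof also treats all neighbors as starting each round from client $i$'s model, and sets the fraction of false neighbors to zero after the first round.

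The last simplification omits the cost of the search. With $r$ equal clusters, a sampled peer is a true neighbor with probability at most $1/r$. By Markov's inequality,
$$\Pr(\text{all $k$ neighbors are true after $T$ rounds})\le \frac{lT}{kr}. \tag{2}$$
Better use of the same comparisons does not remove the dependence on $r$: recovering a partition with $n$ same-cluster tests per round takes $\Omega(r)$ rounds in the worst case [9].

We avoid this cost by using the geometry of the models. Clients hash their models and sort the hashes, so that similar clients meet directly. A cluster may split into several buckets. Each bucket then advertises nearby labels, at most one per member, and we show that the largest bucket thereby collects its whole cluster. We call the protocol **H**ash-based **A**daptive **N**eighbor **M**atching (HANM).

The contributions are the following.

- Matching takes $O(\log n)$ rounds for any number and sizes of clusters. With high probability no client has a false neighbor, and a cluster of size $a$ is recovered exactly except with probability $O(a^{-K})$, for any fixed $K$ (Theorem 1).
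- We replace (1) by a bound for the full coupled system, at any condition number. Its floor is governed by the cluster size in place of $k$. It depends on neither the initial error nor the largest distance between optima (Theorem 3).
- We replace the assumption of perfect similarity by a separation condition on the distributions. We prove that this condition, the error floor and the $\log n$ rounds are necessary up to constants (Theorems 4 and 5).

Section 2 discusses earlier work and Section 3 states the model. Section 4 gives the protocol and the theorems. Sections 5 and 6 discuss limitations and conclude. The proofs are in the appendices.

## 2 Related Works

**Clustered Federated Learning.** IFCA [2] needs the number of clusters and a warm start, and its server sends all $r$ models to each participating client. SR-FCA [3] removes the warm start through pairwise comparisons of local models. ODCL [4] attains order-optimal mean squared error in one shot. Its server collects all $n$ models, and its sample requirement grows linearly with the largest cluster.

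**Peer-to-peer Federated Learning.** PENS [5], like PANM, tests randomly sampled peers. In DFCA [6], every client stores and evaluates all $r$ models, and the convergence theorem gives a finite but unquantified time for the assignments to stabilize. For mean estimation, Galante et al. [7] prune a sparse graph fixed in advance. With $r$ equal clusters placed at random, such a graph needs degree $\Omega(r)$ for a typical client to have a true neighbor. TPFed [8] compares hash codes of models on a global bulletin board. We know of no serverless method that provably attains the known-cluster error with $o(r)$ messages per client.

**Hashing and Correlated Sampling.** Locality-sensitive hashing [10] is an established tool in parallel clustering. For example, Epasto et al. [11] build a $c$-approximate near-neighbor graph using total space $n^{1+1/c^2+o(1)}$, up to factors for dimension and degree. At our separation, the ratio between the cluster distance and the worst local error is a constant $c$, so that bound gives a polynomial load per client.

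Our hash combines random Fourier features [12] with correlated sampling. Correlated sampling was used for Euclidean rounding in [13], and such rounding underlies replicable estimation [14]. Our Lemma 3 is a limited-independence relative of the Poisson matching lemma [15], and advertising several labels is akin to multi-probe search [16]. The new step is to let the size of a bucket set its number of probes, and to show that this suffices at the optimal separation. The pilot estimator follows [17, 18], and the training stage is the accelerated dual method of Scaman et al. [19].

## 3 Problem Formulation

The clients $1,\dots,n$, with $n\ge2$, are partitioned into unknown clusters $\mathcal C_1,\dots,\mathcal C_r$ of sizes $a_1,\dots,a_r$. Each client in $\mathcal C_j$ has $d$ samples from $\mathcal D^j$, and all samples are independent. Its target is the minimizer $\mathbf w_j^*\in\mathbb R^p$ of the finite population loss $F^j(\mathbf w)=\mathbb E_{\xi\sim\mathcal D^j}f(\mathbf w,\xi)$.

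As in [1], any client can reach any other. In each synchronous round, a client uses its current state to choose at most $l$ peers and downloads one message from each. Being read does not change the sender's state. Our lower bounds allow messages of any length and shared randomness.

HANM uses less. It has $l=1$, each client serves at most one download per round, and all randomness is private. A message holds at most one vector of $\mathbb R^p$, $O(1)$ scalars and $O(\log n)$ bits. Clients know their indices and $n,d,\mu,L,v$.

**Table 1. Notation.**

| Symbol | Meaning |
|---|---|
| $\mu,\ L,\ \kappa=L/\mu$ | Strong convexity, smoothness, condition number |
| $\sigma=v/(\mu\sqrt d)$ | Statistical error of one client |
| $\delta$ | Smallest distance between two clustered optima |
| $\mathbf x_i,\ h(\mathbf x_i)$ | Pilot model and label of client $i$ |
| $\gamma\in(0,\frac12]$, integer $K\ge5$ | Fixed design parameters |

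The letter $C$ and the $O(\cdot)$ notation hide constants that depend only on $\gamma$ and $K$.

## 4 Method

Sections 4.1–4.3 describe the matching stage, Section 4.4 adds training, and Section 4.5 gives the guarantees. We use the constants
$$B=\lceil120(K+2)/\gamma\rceil,\qquad J=8B(K+2),\qquad A=J(J+1)3^J,$$
and the quantities
$$b=\lceil\gamma\log_2n\rceil,\quad Q=\lceil(K+1)\ln n\rceil,\quad \rho_q=36\sigma\sqrt{q/\gamma},\quad s=216\sigma\sqrt{(K+2)Ab/\gamma}.$$

### 4.1 Labels for Measuring Client Similarity

**Pilot model.** Each client reserves $\lfloor\gamma d\rfloor$ samples. For each $q\in[Q]$, it forms $q$ disjoint batches of $\lfloor\gamma d/q\rfloor$ reserved samples and minimizes the empirical loss on each batch. Among the $q$ minimizers, let $\mathbf u_q$ be one that needs the smallest ball around itself to cover more than half of them.

Let $\hat q$ be the least $q$ such that $\|\mathbf u_q-\mathbf u_{q'}\|\le2\rho_{q'}$ for all $q\le q'\le Q$. The pilot model is $\mathbf x_i=\mathbf u_{\hat q}$.

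**Label.** Client 1 draws $B$ independent blocks of randomness and broadcasts them. One block consists of independent variables
$$\mathbf g_1,\dots,\mathbf g_b\sim\mathcal N(0,I_p),\qquad \theta_1,\dots,\theta_b\sim{\rm Unif}[0,2\pi),\qquad V_0,\dots,V_{J-1}\sim{\rm Unif}[0,1).$$
Fix a bijection $\iota:\{\pm1\}^b\to[2^b]$. For $\mathbf x\in\mathbb R^p$ and a word $z\in\{\pm1\}^b$, put
$$\alpha_\nu(\mathbf x)=\tfrac12\cos\Big(\frac{\langle\mathbf g_\nu,\mathbf x\rangle}{s}+\theta_\nu\Big),\qquad P_{\mathbf x}(z)=\prod_{\nu=1}^b\frac{1+z_\nu\alpha_\nu(\mathbf x)}2,\qquad U(z)=\sum_{t=0}^{J-1}V_t\,\iota(z)^t \bmod 1.$$
Order the words by increasing $U(z)/P_{\mathbf x}(z)$, breaking ties by $\iota$. In block $\beta$, write ${\rm rk}^\beta_{\mathbf x}(z)$ for the rank of $z$ and $h^\beta(\mathbf x)$ for the word of rank one. The label of $\mathbf x$ is $h(\mathbf x)=(h^1(\mathbf x),\dots,h^B(\mathbf x))$, which has $O(\log n)$ bits.

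### 4.2 Neighbor Selection Based on Sorting

The clients sort their labels. Clients with equal labels form a *bucket*, whose *leader* is the member of least index. Larger buckets have higher *priority*, with ties broken by the leader's index.

### 4.3 Neighbor Augmentation Based on Advertising

A bucket with $N$ members and leader $i'$ *advertises* the labels
$$\big\{(z^1,\dots,z^B):\ {\rm rk}^\beta_{\mathbf x_{i'}}(z^\beta)\le N^{1/B}\text{ for all }\beta\in[B]\big\}. \tag{3}$$
There are at most $N$ of them, so each member accounts for at most one. A bucket always advertises its own label.

Each client chooses the bucket of highest priority among those advertising its label. The clients that choose the same bucket form a *group*, and they are one another's neighbors.

### 4.4 HANM: Hash-based Adaptive Neighbor Matching

Each group trains on an expander. For every $m$, there are eight explicit permutations of $\mathbb Z_m^2$, closed under inversion, whose 8-regular multigraph has second adjacency eigenvalue at most $5\sqrt2$ (Gabber–Galil; see [20, Theorem 8.2]).

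A group of size $N\ge2$ takes $m=\lceil\sqrt N\rceil$, so that $N\le m^2\le2N$. It numbers the vertices $0,\dots,m^2-1$ and places its members at positions $0,\dots,N-1$ in uniformly random order. The member at position $t$ hosts the vertices congruent to $t$ modulo $N$. Let $W$ be the Laplacian of the resulting multigraph on the members. For $N=1$, let $W=0$.

Let $F_i$ be client $i$'s average loss on its unreserved samples, and put
$$\mathbf w_i(\mathbf y)=\arg\min_{\mathbf w}\{F_i(\mathbf w)-\langle\mathbf y,\mathbf w\rangle\}.$$
Starting from $\mathbf y_i^0=\tilde{\mathbf y}_i^0=0$, the members iterate
$$\mathbf y_i^{t+1}=\tilde{\mathbf y}_i^t-\frac{\mu}{32}\sum_{i'}W_{ii'}\,\mathbf w_{i'}(\tilde{\mathbf y}_{i'}^t),\qquad \tilde{\mathbf y}_i^{t+1}=\mathbf y_i^{t+1}+\frac{6\sqrt\kappa-1}{6\sqrt\kappa+1}(\mathbf y_i^{t+1}-\mathbf y_i^t). \tag{4}$$

**Algorithm 1: HANM**

1. Compute the pilots, broadcast the random blocks and compute the labels.
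2. Sort the labels into buckets.
3. Advertise the labels (3) and form the groups.
4. Run (4) in every group. After $t$ iterations, client $i$'s model is the projection of $\mathbf w_i(\mathbf y_i^t)$ onto the ball of radius $3\rho_Q$ around $\mathbf x_i$.

**Complexity Analysis of HANM.** Steps 1–3 take $T_0=O(\log n)$ rounds, and each iteration of (4) takes 32 rounds (Appendix A.1). Hashing costs each client $O((p+n^\gamma)\log n)$ arithmetic operations. A client solves $O(\log^2n)$ local problems for its pilot and two per iteration.

**Table 2. Communication with $r$ equal clusters of size $a$.**

| Method | Server | Load |
|---|---|---|
| IFCA [2] | Yes | $r$ models per participating client per round |
| ODCL [4] | Yes | $n$ models at the server |
| PANM [1] | No | $\Omega(kr)$ downloads per client for a pure list |
| Graph pruning [7] | No | Initial degree $\Omega(r)$ |
| HANM | No | $O(\log n+\sqrt\kappa\log a)$ messages per client in total |

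### 4.5 Theoretical Analysis

**Assumption 1 (Strong Convexity and Smoothness).** For every $j$ and $\mathcal D^j$-almost every $\xi$, the loss $f(\cdot,\xi)$ is $\mu$-strongly convex and $L$-smooth.

In [1] this is required of each empirical loss. For differentiable losses, the two almost-sure requirements are equivalent. Indeed, if one sample violates a defining inequality at a fixed pair of points with positive probability, then all $d$ samples violate it together with positive probability.

**Assumption 2 (Bounded Gradient Variance).** For every $j$, $\mathbb E_{\xi\sim\mathcal D^j}\|\nabla f(\mathbf w_j^*,\xi)\|^2\le v^2$.

**Assumption 3 (Separation).** $\gamma d\ge Q$ and $\delta\ge2s+6\rho_Q$. In particular, it suffices that $d\ge C\ln n$ and $\delta\ge C\sigma\sqrt{\ln n}$.

**Purity and Completeness of Neighbors.** We first describe the groups.

**Theorem 1 (Matching in Logarithmically Many Rounds).** *Under Assumptions 1–3, matching ends after $T_0=O(\log n)$ rounds, and:*

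1. *With probability at least $1-Cn^{-K}$, every group is contained in a cluster.*
2. *For each $j$, with probability at least $1-Ca_j^{-K}$, the cluster $\mathcal C_j$ is exactly one group.*

**Corollary 1 (Exact Recovery).** *If in addition every cluster has at least $n^{2/K}$ members, the whole partition is recovered with probability at least $1-C/n$.*

For $r=n^{\Omega(1)}$ and bounded $l$, this is exponentially faster than (2) allows for PANM.

**Error Bound to the Clustered Optimum.** Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$, and similarly for $L^4$.

**Theorem 2 (Error Bound within a Pure Group).** *Let Assumptions 1 and 2 hold, and condition on the reserved samples and the random blocks. If client $i$'s group has $N$ members, all in $\mathcal C_j$, then for all $t\ge0$,*
$$\|\mathbf w_i(\mathbf y_i^t)-\mathbf w_j^*\|_{L^2}\le\frac{\sigma}{\sqrt{1-\gamma}}\Big(\frac1{\sqrt N}+\sqrt2\,e^{-t/(12\sqrt\kappa)}\Big).$$

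Combining the two stages gives the main result.

**Theorem 3 (Error Bound of HANM).** *Under Assumptions 1–3, for every $j$, every $i\in\mathcal C_j$ and every $T\ge T_0$, the model of client $i$ after $T$ rounds satisfies*
$$\|\mathbf w_i^T-\mathbf w_j^*\|_{L^2}\le\frac{\sigma}{\sqrt{1-\gamma}}\left[\frac1{\sqrt{a_j}}+2\exp\Big(-\frac{T-T_0}{384\sqrt\kappa}\Big)\right]+\frac{C\sigma}{a_j}.$$
*In particular, the error is at most $\sigma/\sqrt{(1-\gamma)a_j}+C\sigma/a_j$ after $O(\log n+\sqrt\kappa\log a_j)$ rounds.*

**Remark 1 (Comparison with PANM).** For $\mu=L=1$, the floor in (1) is $2\sigma/\sqrt k$ and costs at least $k$ downloads per round. The floor in Theorem 3 is essentially $\sigma/\sqrt{a_j}$ and costs one. The expectation in Theorem 3 includes the event that matching fails.

**Optimality.** The last two theorems give the lower bounds.

**Theorem 4 (Error and Rounds).** *Let $p\ge2$, let $a$ divide $n$, and prescribe any separation. Over instances with that separation which satisfy Assumptions 1 and 2 and have all clusters of size $a$, every $T$-round protocol has*
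$$\sup\ \mathbb E\|\mathbf w_1^T-\mathbf w^*\|^2\ge\frac{\sigma^2}{1+(a-1)\frac{M-1}{n-1}},\qquad M=\min\{n,(l+1)^T\},$$
*where $\mathbf w^*$ is the target of client 1.*

The right side is always at least $\sigma^2/a$, so the leading constant in Theorem 3 is optimal up to the factor $(1-\gamma)^{-1/2}$. The denominator is at most $1+aM/n$. Hence mean squared error $\Lambda\sigma^2/a$, for $a\ge2\Lambda$, requires
$$T\ge\frac{\ln(n/2\Lambda)}{\ln(l+1)}.$$
For bounded $l$ and $\kappa$, and clusters larger than a constant, the known-cluster error therefore takes $\Theta(\log n)$ rounds.

**Theorem 5 (Separation).** *There are absolute constants $c,n_0>0$ with the following property. Let $n\ge n_0$, $d\ge\ln n$ and $2\le a\le n/2$. For every estimator, even one that sees all the data, some instance satisfies Assumptions 1 and 2 and $\delta\ge\sigma\sqrt{\ln n}/16$, places client 1 in a cluster of size $a$, and gives it mean squared error at least $c\sigma^2a^{-1/4}$.*

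Thus the rate $O(\sigma^2/a)$ requires separation of order $\sigma\sqrt{\log n}$, however slowly $a$ grows with $n$.

## 5 Discussion on the Applicability of HANM

**Constants and computation.** The constants are very large and have not been optimized. The results concern asymptotic complexity, and we report no experiments. We count exact local minimizations and real arithmetic. We do not claim that the dependence on $\kappa$ is optimal.

**Client accessibility.** HANM needs synchronous, cooperative, indexed clients that can all reach one another, and clients relay pilots from other clusters. The lower bound on rounds concerns the download model of Section 3. It does not cover protocols that push unsolicited messages.

**Small clusters.** Purity and Theorem 3 hold for all cluster sizes, including singletons. We prove simultaneous exact recovery only when $\sum_ja_j^{-K}$ is small.

## 6 Conclusion

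The number of clusters need not enter the communication cost of P2P clustered FL. With one download per round, hashing, sorting and advertising find the true neighbors in $O(\log n)$ rounds. Training then reaches the minimax error of the known-cluster problem. The separation is optimal up to a constant, and so is the number of rounds when the condition number is bounded.

## References

[1] Z. Li, J. Lu, S. Luo, D. Zhu, Y. Shao, Y. Li, Z. Zhang, Y. Wang, C. Wu. Towards effective clustered federated learning: A peer-to-peer framework with adaptive neighbor matching. arXiv:2203.12285.

[2] A. Ghosh, J. Chung, D. Yin, K. Ramchandran. An efficient framework for clustered federated learning. NeurIPS, 2020.

[3] Harshvardhan, A. Ghosh, A. Mazumdar. An improved algorithm for clustered federated learning. arXiv:2210.11538.

[4] A. Armacki, D. Bajovic, D. Jakovetic, S. Kar. A one-shot framework for distributed clustered learning in heterogeneous environments. arXiv:2209.10866.

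[5] N. Onoszko, G. Karlsson, O. Mogren, E. L. Zec. Decentralized federated learning of deep neural networks on non-iid data. arXiv:2107.08517.

[6] J. Kirch, S. Becker, T. K. Rodrigues, S. Harmeling. DFCA: Decentralized federated clustering algorithm. arXiv:2510.15300.

[7] F. Galante, G. Neglia, E. Leonardi. Scalable decentralized algorithms for online personalized mean estimation. AAAI, 2025.

[8] Trust-free personalized decentralized learning. arXiv:2410.11378.

[9] W. Devanny, M. Goodrich, K. Jetviroj. Parallel equivalence class sorting: Algorithms, lower bounds, and distribution-based analysis. arXiv:1605.03643.

[10] A. Andoni, P. Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. FOCS, 2006.

[11] A. Epasto, M. Mahdian, V. Mirrokni, P. Zhong. Massively parallel and dynamic algorithms for minimum size clustering. arXiv:2106.02685.

[12] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.

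[13] G. Kindler, R. O'Donnell, A. Rao, A. Wigderson. Spherical cubes and rounding in high dimensions. FOCS, 2008.

[14] M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, C. Ye. Replicability in high dimensional statistics. arXiv:2406.02628.

[15] C. T. Li, V. Anantharam. A unified framework for one-shot achievability via the Poisson matching lemma. IEEE Trans. Inf. Theory, 2021.

[16] R. Panigrahy. Entropy based nearest neighbor search in high dimensions. SODA, 2006.

[17] D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. JMLR, 2016.

[18] L. Devroye, M. Lerasle, G. Lugosi, R. Oliveira. Sub-Gaussian mean estimators. Ann. Statist., 2016.

[19] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massoulié. Optimal algorithms for smooth and strongly convex distributed optimization in networks. ICML, 2017.

[20] S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. Bull. AMS, 2006.

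[21] M. Ajtai, J. Komlós, E. Szemerédi. Sorting in $c\log n$ parallel steps. Combinatorica, 1983.

[22] M. Bellare, J. Rompel. Randomness-efficient oblivious sampling. FOCS, 1994.

[23] Y. Nesterov. *Introductory Lectures on Convex Optimization.* Kluwer, 2004.

## Appendix A: Proof of Theorem 1 and Corollary 1

### A.1 Number of Rounds

The random blocks fill $O(\log n)$ messages. They are pipelined down a binary tree in $O(\log n)$ rounds, with the two children of a node downloading in alternate rounds.

Consider an array of $2n$ records in which client $i$ hosts positions $i$ and $n+i$. We use two operations.

- **Sorting.** There is a sorting network of depth $O(\log n)$ [21]. Each layer compares disjoint pairs of positions. It takes four rounds, one for each choice of the reader's half and the sender's half of the array.
- **Scanning.** After sorting, equal keys form a run. In a standard segmented scan, each position reads from the positions at distances $1,2,4,\dots$, first in one direction and then in the other. In $O(\log n)$ rounds, each position learns its offset in its run, the length of the run and the run's first record.

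Matching now proceeds as follows.

1. Sort the records $(h(\mathbf x_i),i,\mathbf x_i)$ and scan by label. The position at offset $t$ in a bucket creates an offer consisting of the $t$-th label of (3) and the bucket's priority. If there is no such label, it creates a dummy record.
2. Sort the offers together with the $n$ queries $(h(\mathbf x_i),i)$ by label. Within a label, put the offers first, in decreasing priority. A scan tells each query its chosen bucket.
3. Sort the queries into the first $n$ positions by chosen bucket, breaking ties by independent uniform numbers. A scan gives the group sizes and the random positions within groups.

For the expander, assign one round to each of the 32 triples $(\pi,e,e')$, where $\pi$ is one of the eight permutations and $e,e'\in\{0,1\}$. In that round, position $t$ of a group reads from position $t'$ if $t+eN$ is a vertex and $\pi(t+eN)=t'+e'N$. Each position reads at most once and is read at most once.

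One pass of this schedule on the sorted array gives each query the indices of its expander neighbors. Sorting by $i$ returns this information to its owner. Thus $T_0=O(\log n)$. Each later pass, run by the members themselves, performs one multiplication by $W$.

### A.2 Accuracy of the Pilots

Let $\hat{\mathbf w}$ minimize the average $\hat F$ of $m$ independent losses from $\mathcal D^j$. Strong convexity gives $\|\hat{\mathbf w}-\mathbf w_j^*\|\le\|\nabla\hat F(\mathbf w_j^*)\|/\mu$. The sample gradients at $\mathbf w_j^*$ have mean zero, so
$$\mathbb E\|\hat{\mathbf w}-\mathbf w_j^*\|^2\le\mu^{-2}\,\mathbb E\|\nabla\hat F(\mathbf w_j^*)\|^2\le\sigma^2d/m. \tag{5}$$

**Lemma 1.** *For $i\in\mathcal C_j$ and every $q\in[Q]$, we have $\Pr(\|\mathbf x_i-\mathbf w_j^*\|>3\rho_q)\le e^{-q}$. Moreover, $\|\mathbf x_i-\mathbf w_j^*\|_{L^4}\le4\rho_Q$.*

*Proof.* Fix $t\ge1$ and put $R=t\rho_q/3$. A batch at level $q$ has at least $\gamma d/(2q)$ samples. By (5), its minimizer is farther than $R$ from $\mathbf w_j^*$ with probability at most $1/(64t^2)$. The probability that this happens for at least half of the batches is at most $2^q(64t^2)^{-q/2}=(4t)^{-q}$.

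Otherwise, a majority of the minimizers lie within $R$ of $\mathbf w_j^*$, and hence within $2R$ of one another. So a majority also lie within $2R$ of $\mathbf u_q$. The two majorities intersect, which gives $\|\mathbf u_q-\mathbf w_j^*\|\le3R$. Therefore
$$\Pr(\|\mathbf u_q-\mathbf w_j^*\|>t\rho_q)\le(4t)^{-q}. \tag{6}$$

Except with probability $\sum_{q'\ge q}4^{-q'}\le e^{-q}$, we have $\|\mathbf u_{q'}-\mathbf w_j^*\|\le\rho_{q'}$ for all $q'\ge q$. Then $\hat q\le q$, so $\|\mathbf x_i-\mathbf u_q\|\le2\rho_q$. This proves the first claim.

Since $Q\ge5$, integrating (6) gives $\mathbb E\|\mathbf u_Q-\mathbf w_j^*\|^4\le2\rho_Q^4$. The second claim follows because $\|\mathbf x_i-\mathbf u_Q\|\le2\rho_Q$ always. ∎

### A.3 Ranks of Far and Near Models

Fix $\mathbf x,\mathbf x'$ and one block, whose superscript we drop. Write $P=P_{\mathbf x}$ and $P'=P_{\mathbf x'}$, and write $\alpha,\alpha'$ for one coordinate of the two feature vectors. Averaging over the phase and then the Gaussian vector gives
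$$\mathbb E(\alpha-\alpha')^2=\tfrac14\big(1-e^{-\|\mathbf x-\mathbf x'\|^2/(2s^2)}\big). \tag{7}$$

The variables $U(z)$ are independent of the features, uniform and $J$-wise independent. To see this, take at most $J$ distinct words and integers $c_z$, not all zero. By the Vandermonde determinant, $\sum_zc_z\iota(z)^t\ne0$ for some $t<J$. Hence $\mathbb E\exp(2\pi\mathrm i\sum_zc_zU(z))=0$, so all nontrivial Fourier coefficients of their joint law vanish.

**Lemma 2 (Far Models).** *If $n\ge2^B$ and $\|\mathbf x-\mathbf x'\|\ge2s$, then in one block*
$$\Pr\big({\rm rk}_{\mathbf x'}(h(\mathbf x))\le n^{1/B}\big)\le6e^{-b/120}.$$

*Proof.* Since $|\alpha|,|\alpha'|\le\frac12$,
$$\tfrac12\sum_\pm\sqrt{(1\pm\alpha)(1\pm\alpha')}=1-\tfrac14\sum_\pm\big(\sqrt{1\pm\alpha}-\sqrt{1\pm\alpha'}\big)^2\le1-\frac{(\alpha-\alpha')^2}{12}.$$
By (7) and the independence of the coordinates,
$$\mathbb E\sum_z\sqrt{P(z)P'(z)}\le\Big(1-\frac{1-e^{-2}}{48}\Big)^b\le e^{-b/60}.$$

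Put $u=e^{b/120}$, so that $u\ge n^{(K+2)/B}\ge2n^{1/B}$. Let $X$ count the words with $U(z)\le uP(z)$, and let $X'$ count those with $U(z)\le uP'(z)$. All these thresholds are at most $u(3/4)^b\le1$. Given the features, both counts therefore have mean $u$ and variance at most $u$. Chebyshev's inequality gives $\Pr(X=0)\le1/u$ and $\Pr(X'<u/2)\le4/u$.

Suppose that $X\ge1$, $X'\ge u/2$, and $z=h(\mathbf x)$ has rank at most $n^{1/B}$ for $\mathbf x'$. Then $U(z)\le u\min\{P(z),P'(z)\}$. By a union bound, such a word exists with probability at most $ue^{-b/60}=1/u$. ∎

**Lemma 3 (Near Models).** *For every $u\ge J$, in one block*
$$\Pr\big({\rm rk}_{\mathbf x'}(h(\mathbf x))>2u^2\big)\le16(2J/u)^{J/2}+u^{1-J}\exp\big(Ab\|\mathbf x-\mathbf x'\|^2/s^2\big).$$

*Proof.* Let $\psi(\alpha)=\frac12\sum_\pm(1\pm\alpha)^{J+1}(1\pm\alpha')^{-J}$. Then $\psi(\alpha')=1$, $\psi'(\alpha')=0$, and $\psi''\le A$ on $[-\frac12,\frac12]$. Thus $\psi(\alpha)\le1+A(\alpha-\alpha')^2/2$. By (7) and independence,
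$$\mathbb E\sum_zP(z)\Big(\frac{P(z)}{P'(z)}\Big)^J\le\exp\big(Ab\|\mathbf x-\mathbf x'\|^2/s^2\big). \tag{8}$$

We use the following inequality from [22]. If $J\ge4$ is even and $X$ is a sum of $J$-wise independent $[0,1]$-valued variables, then for $t>0$,
$$\Pr(|X-\mathbb EX|\ge t)\le8\Big(\frac{J\,\mathbb EX+J^2}{t^2}\Big)^{J/2}.$$
We apply it conditionally on the features. Consider three bad events.

- *No word has $U(z)\le uP(z)$.* This is impossible if some $uP(z)\ge1$. Otherwise the number of such words has mean $u$, so the probability is at most $8(2J/u)^{J/2}$.
- *More than $2u^2$ words have $U(z)\le u^2P'(z)$.* Their number has mean at most $u^2$, so the probability is again at most $8(2J/u)^{J/2}$.
- *Some word has both $U(z)\le uP(z)$ and $P(z)>uP'(z)$.* The probability is at most $u\,\mathbb E\sum_zP(z)\mathbf 1\{P(z)>uP'(z)\}$, which is at most $u^{1-J}$ times the left side of (8).

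If none occurs, the word $z=h(\mathbf x)$ satisfies $U(z)\le uP(z)\le u^2P'(z)$. Its rank for $\mathbf x'$ is then at most $2u^2$. ∎

### A.4 Proof of Theorem 1

**Purity.** Let $\mathcal E$ be the event that both of the following hold:

- every pilot is within $3\rho_Q$ of its target;
- no clients $i,i'$ in different clusters have ${\rm rk}^\beta_{\mathbf x_{i'}}(h^\beta(\mathbf x_i))\le n^{1/B}$ for all $\beta$.

By Lemma 1, the first condition fails with probability at most $ne^{-Q}\le n^{-K}$. When it holds, Assumption 3 puts pilots of different clusters at least $2s$ apart. The blocks are independent of one another and of the pilots. For $n\ge2^B$, Lemma 2 then shows that the second condition fails with probability at most $n^26^Be^{-Bb/120}\le6^Bn^{-K}$. Enlarging $C$ to cover $n<2^B$, we obtain
$$\Pr(\mathcal E^c)\le Cn^{-K}. \tag{9}$$

On $\mathcal E$, a bucket advertises a client's label only if its leader is in that client's cluster. Every bucket and every group is therefore contained in a cluster.

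**Completeness.** Fix $j$, and put $a=a_j$, $R=a^{1/(2B)}$ and $u=\sqrt{R/2}$. By enlarging $C$, we may assume $a\ge3$ and $u\ge J$. Let $q=\lceil(K+1)\ln a\rceil$, so that $q\le Q$ and $q\le(K+2)\ln a$.

Except with probability $ae^{-q}\le a^{-K}$, all pilots of $\mathcal C_j$ lie within $3\rho_q$ of $\mathbf w_j^*$. By the choice of $s$, every pair $i,i'\in\mathcal C_j$ then satisfies
$$Ab\|\mathbf x_i-\mathbf x_{i'}\|^2/s^2\le q/(K+2)\le\ln a.$$
Conditionally on such pilots, Lemma 3 and $J=8B(K+2)$ give
$$\Pr\big({\rm rk}^\beta_{\mathbf x_{i'}}(h^\beta(\mathbf x_i))>R\big)\le Ca^{-J/(8B)}+Ca^{1-(J-1)/(4B)}\le Ca^{-K-2}.$$
Take a union bound over $i,i',\beta$ and use (9). With probability at least $1-Ca^{-K}$, the event $\mathcal E$ holds and
$${\rm rk}^\beta_{\mathbf x_{i'}}(h^\beta(\mathbf x_i))\le R\qquad\text{for all }i,i'\in\mathcal C_j,\ \beta\in[B]. \tag{10}$$

Applying (10) with one fixed $i'$ shows that $\mathcal C_j$ has at most $R^B=\sqrt a$ distinct labels. Its bucket of highest priority thus has $N\ge\sqrt a$ members, so $N^{1/B}\ge R$.

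Applying (10) with $i'$ the leader of this bucket shows that it advertises the label of every member of $\mathcal C_j$. On $\mathcal E$, no bucket from another cluster advertises these labels, and no outside client chooses this bucket. The group that chooses it is therefore exactly $\mathcal C_j$. ∎

### A.5 Proof of Corollary 1

By Theorem 1, the failure probability is at most $\sum_jCa_j^{-K}\le Cn\cdot n^{-2}$. ∎

## Appendix B: Proof of Theorem 2 and Theorem 3

### B.1 Proof of Theorem 2

The conditioning fixes the groups and leaves the unreserved samples independent, with their original laws. Let $\hat{\mathbf w}$ minimize $\sum_{i'}F_{i'}$, where sums run over the group. By (5),
$$\|\hat{\mathbf w}-\mathbf w_j^*\|_{L^2}\le\frac{\sigma}{\sqrt{(1-\gamma)N}}. \tag{11}$$
For $N=1$ every iterate equals $\hat{\mathbf w}$, so assume $N\ge2$.

**Spectrum of $W$.** Lift $\phi\in\mathbb R^N$ to $\tilde\phi\in\mathbb R^{m^2}$ by giving each vertex the value of its host. Then $\phi^\top W\phi$ is the Laplacian form of the expander at $\tilde\phi$. Each member hosts one or two vertices, so
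$$(8-5\sqrt2)\min_c\|\phi-c\mathbf 1\|^2\le\phi^\top W\phi\le16\|\tilde\phi\|^2\le32\|\phi\|^2.$$
Thus the kernel of $W$ consists of the constants, and its other eigenvalues lie in $[8/9,32]$.

**Dual problem.** For a stacked vector $\mathbf z=(\mathbf z_{i'})$, let $\mathbf F(\mathbf z)=\sum_{i'}F_{i'}(\mathbf z_{i'})$. Let $S=W^{1/2}\otimes I_p$, and define on the range of $S$
$$\Phi(\lambda)=\max_{\mathbf z}\{\langle S\lambda,\mathbf z\rangle-\mathbf F(\mathbf z)\},$$
with maximizer $\mathbf z(\lambda)$. The conjugate of $\mathbf F$ is $1/\mu$-smooth and $1/L$-strongly convex. Hence $\Phi$ is $32/\mu$-smooth and $8/(9L)$-strongly convex, with condition number $36\kappa$.

Under $\mathbf y=S\lambda$, iteration (4) is Nesterov's constant-momentum method for $\Phi$ from $\lambda^0=0$. For a function with condition number $\kappa'$, this method bounds the optimality gap after $t$ steps by $2e^{-t/\sqrt{\kappa'}}$ times the initial gap [23, Section 2.2.1]. So
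$$\Phi(\lambda^t)-\Phi^*\le2e^{-t/(6\sqrt\kappa)}(\Phi(0)-\Phi^*).$$

Let $\hat{\mathbf z}=(\hat{\mathbf w},\dots,\hat{\mathbf w})$. We have $S\hat{\mathbf z}=0$. The components of $\nabla\mathbf F(\hat{\mathbf z})$ sum to zero, so this gradient lies in the range of $S$. It follows that $\Phi^*=-\mathbf F(\hat{\mathbf z})$. Strong concavity of the maximization defining $\Phi$ gives
$$\Phi(\lambda)-\Phi^*\ge\tfrac\mu2\|\mathbf z(\lambda)-\hat{\mathbf z}\|^2.$$
The initial gap satisfies
$$\Phi(0)-\Phi^*=\mathbf F(\hat{\mathbf z})-\min\mathbf F\le\sum_{i'}\big(F_{i'}(\mathbf w_j^*)-\min F_{i'}\big)\le\frac1{2\mu}\sum_{i'}\|\nabla F_{i'}(\mathbf w_j^*)\|^2.$$
Combining these three bounds with (5),
$$\mathbb E\sum_{i'}\|\mathbf w_{i'}(\mathbf y_{i'}^t)-\hat{\mathbf w}\|^2\le\frac{2N\sigma^2}{1-\gamma}\,e^{-t/(6\sqrt\kappa)}.$$

The members have identically distributed training data and uniformly random positions, independent of those data. All $N$ terms therefore have the same expectation. Dividing by $N$, taking square roots and adding (11) proves the theorem. ∎

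### B.2 Proof of Theorem 3

By round $T$, the groups have completed $t=\lfloor(T-T_0)/32\rfloor$ iterations. Let $N$ be the size of client $i$'s group. Both $N$ and $\mathcal E$ are determined by the reserved samples and the random blocks.

On $\mathcal E$, the group lies in $\mathcal C_j$ and the projection ball contains $\mathbf w_j^*$, so projecting does not increase the error. Theorem 2 and Minkowski's inequality give
$$\|(\mathbf w_i^T-\mathbf w_j^*)\mathbf 1_{\mathcal E}\|_{L^2}\le\frac\sigma{\sqrt{1-\gamma}}\Big(\sqrt{\mathbb E[1/N]}+\sqrt2\,e^{-t/(12\sqrt\kappa)}\Big).$$
By Theorem 1, $\mathbb E[1/N]\le1/a_j+Ca_j^{-K}$. Since $\sqrt2\,e^{1/12}<2$, the second term in parentheses is at most $2\exp(-(T-T_0)/(384\sqrt\kappa))$.

On every outcome, the projection ensures $\|\mathbf w_i^T-\mathbf w_j^*\|\le\|\mathbf x_i-\mathbf w_j^*\|+3\rho_Q$. Hölder's inequality, Lemma 1 and (9) give
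$$\|(\mathbf w_i^T-\mathbf w_j^*)\mathbf 1_{\mathcal E^c}\|_{L^2}\le7\rho_Q\Pr(\mathcal E^c)^{1/4}\le C\sigma\sqrt{\ln n}\;n^{-5/4}\le\frac{C\sigma}{a_j}.$$
Adding the two bounds completes the proof. ∎

## Appendix C: Proof of Theorem 4 and Theorem 5

Both proofs use $f(\mathbf w,\xi)=\frac\mu2\|\mathbf w-\xi\|^2$. Assumption 1 holds, and the targets are the means. Assumption 2 says that each distribution has total variance at most $d\sigma^2$.

### C.1 Proof of Theorem 4

Let $\delta$ be the prescribed separation. Draw a uniformly random partition into labeled clusters of size $a$. Independently draw $\vartheta_1,\dots,\vartheta_r\sim\mathcal N(0,\tau^2)$. A sample from cluster $j$ is
$$(\vartheta_j+\sigma\sqrt d\,Z,\ j\delta,\ 0,\dots,0),\qquad Z\sim\mathcal N(0,1).$$
Every such instance is admissible, and each data set reveals its cluster index.

Fix the protocol's randomness. We claim that a client's state after $t$ rounds can be computed by adaptively reading at most $(l+1)^t$ data sets, beginning with its own. This is the usual decision-tree simulation of parallel computation. Compute the client's state after $t-1$ rounds, which determines the peers it contacts, and then compute their states after $t-1$ rounds. The claim follows by induction. Adding reads if necessary, we may suppose that $\mathbf w_1^T$ is computed from exactly $M$ distinct data sets.

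Given the reads so far, the remaining cluster indices are uniformly arranged among the unread clients. So the number $N$ of data sets read from client 1's cluster has mean
$$\mathbb EN=1+(a-1)\frac{M-1}{n-1}.$$
Given all the reads, the first coordinate of client 1's target is Gaussian with variance $(\tau^{-2}+N/\sigma^2)^{-1}$. By Jensen's inequality, the Bayes risk is at least $(\tau^{-2}+\mathbb EN/\sigma^2)^{-1}$. Let $\tau\to\infty$. ∎

### C.2 Proof of Theorem 5

Work in one coordinate and scale so that $\sigma=1$. The *overlap* of two laws is the integral of the minimum of their densities. If two hypotheses have targets at distance $g$ and data laws with overlap $\omega$, then every estimator has average squared error at least $g^2\omega/4$. This is Le Cam's two-point bound.

As in [18], we use a rare large value to move the mean. Put $\varepsilon=\ln n/(32d)\le1/32$ and $D=\frac12\sqrt{d/\varepsilon}$. Let $G_\pm=\mathcal N(\pm\frac12,d/4)$. Let $H_\pm$ draw from $G_\pm$ with probability $1-\varepsilon$ and return $\pm D$ otherwise. All four laws have second moment at most $d$.

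The mean of $H_+$ exceeds $\frac12$ by
$$\varepsilon D-\frac\varepsilon2\ge\sqrt{\frac{\ln n}{128}}-\frac1{64}\ge\frac{\sqrt{\ln n}}{16},$$
and $H_-$ is symmetric. Hence any instance using only $H_+$, $H_-$ and one of $G_\pm$ has the required separation. Also, as measures,
$$H_\pm^{\otimes d}\ge(1-\varepsilon)^dG_\pm^{\otimes d}\ge n^{-1/16}G_\pm^{\otimes d}. \tag{12}$$

**Case $a>n^{1/4}$.** Among clients $2,\dots,n$, give $a-1$ the law $G_+$, another $a-1$ the law $H_+$, and the rest $H_-$. Client 1 has law $G_+$ under one hypothesis and $H_+$ under the other. Its cluster has size $a$ under both. By (12), the overlap is at least $n^{-1/16}\ge a^{-1/4}$. The targets differ by at least $\sqrt{\ln n}/16$, so the two-point bound proves the claim.

**Case $a\le n^{1/4}$.** Under hypothesis $\pm$, client 1 and a uniformly random set $I$ of $a-1$ other clients have law $G_\pm$. Every remaining client independently receives $H_+$ or $H_-$ with equal probability. Each hypothesis is a mixture of admissible instances, with target $\pm\frac12$.

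Let $\bar H=\frac12(H_+^{\otimes d}+H_-^{\otimes d})$. By (12), the density of $G_\pm^{\otimes d}$ with respect to $\bar H$ is at most $\Gamma=2n^{1/16}$. Let $I'$ be an independent copy of $I$. Under either hypothesis, consider the likelihood ratio of the data of clients $2,\dots,n$ with respect to $\bar H^{\otimes(n-1)}$. Its second moment under that reference law is at most
$$\mathbb E\,\Gamma^{|I\cap I'|}\le\sum_{t=0}^{a-1}\binom{a-1}{t}\Big(\frac{\Gamma a}n\Big)^t\le\exp(\Gamma a^2/n)\le\exp(2n^{-7/16}).$$
Here we used that a fixed set of $t$ clients lies in $I'$ with probability at most $(a/n)^t$.

Both laws of the other clients' data are thus within $o(1)$ of $\bar H^{\otimes(n-1)}$ in total variation, so their overlap is $1-o(1)$. Under each hypothesis, client 1's data are independent of the rest, and their two laws have overlap $2\Pr(\mathcal N(0,1)>1)>0.3$. The overlap of product laws is at least the product of the overlaps. For $n\ge n_0$, the two-point bound therefore gives a risk bounded below by an absolute positive constant. Some instance in the two mixtures has at least this risk. ∎
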